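# Limit accuracy in noisy black box optimization with unknown scaling

Claude

*Autonomous unpublished manuscript*

**Abstract** We study nonconvex functions on $\mathbb R^n$ with initial optimality gap at most $\Delta$, evaluated with errors below a known bound $\omega$. The gradient is 1-Lipschitz in an unknown Euclidean norm, for whose matrix only eigenvalue bounds with ratio $\kappa$ are given. With any fixed probability below one, a randomized algorithm, **ASBBON**, returns a point whose gradient has dual norm $\mathcal O(\sqrt{n\omega})$, independently of $\kappa$. Its cost is nearly linear in $\Delta/\omega$ and polynomial, of high degree, in $n$ and $\log\kappa$.

We also prove three lower bounds for algorithms with $N\le e^{cn}$ evaluations. They hold when $\Delta\ge5n\omega$ and $\kappa$ exceeds a fixed polynomial in $n$ and $\Delta/\omega$. First, the accuracy $\sqrt{n\omega}$ is optimal up to a factor $\log(nN)$. Second, to beat the trivial order $\sqrt\Delta$, an algorithm must go above the initial function value by an amount of order $n\omega\log\kappa/\log N$; an ascent of order $n\omega\log\kappa$ suffices. Third, deterministic algorithms cannot beat the trivial order.

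**Keywords** Noisy black box optimization · limit accuracy · affine invariance · complexity bounds · lower bounds

## 1 Introduction

We look for an almost stationary point of the problem
$$\min_{x\in\mathbb R^n}f(x),$$
where $f$ is smooth and possibly nonconvex. Its gradient $g$ is not available, and an oracle supplies values $\tilde f(x)$ with
$$|\tilde f(x)-f(x)|\le\omega. \tag{1}$$
The gradient norm that an algorithm can guarantee despite this noise is its **limit accuracy**.

Kimiaei [10] gives the limit accuracy $\mathcal O(\sqrt{n\omega})$ for the basic version of the line search solver **VRBBON**. The norm in this bound comes from a scaling vector that must be supplied in advance. The quadratic models of the full solver, in contrast, are fitted in an affine invariant way. This suggests a question: **can the limit accuracy itself be made affine invariant?** In other words, is $\sqrt{n\omega}$ attainable in the linear coordinates best suited to $f$, when these are unknown?

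We show that it is, and that this order is then essentially optimal. However, it cannot be reached with subexponentially many evaluations by a deterministic method, or by a method that returns its best point.

### 1.1 Related work

The closest results concern

- **bounded noise in a given norm:** grid and line search methods (Elster & Neumaier [6], Berahas et al. [4], Kimiaei [10]), Langevin dynamics on a smoothed objective (Zhang et al. [17]), and nearly matching noise thresholds for second-order stationarity (Jin et al. [9]);
- **bounded noise for convex functions:** an optimality gap $\mathcal O(n\omega)$ by simulated annealing (Belloni et al. [3]), and lower bounds (Singer & Vondrák [14], Risteski & Li [13]);
- **learning a scaling:** covariance matrix adaptation (Hansen & Ostermeier [7]), preconditioners built from gradient outer products (Duchi et al. [5], Titsias [15]), and a search for the best diagonal preconditioner of a strongly convex function with exact gradients (Kunstner et al. [11]).

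We know of no earlier work that determines the limit accuracy of nonconvex problems in an unknown norm.

### 1.2 Known limit accuracy

Write $|v|$ for the standard Euclidean norm and $\|v\|_A:=\sqrt{v^TAv}$. We assume:

**(A1)** For some symmetric $A$ with $0\prec\ell I\preceq A\preceq\kappa\ell I$,
$$\|g(x)-g(y)\|_{A^{-1}}\le\|x-y\|_A\quad\text{for all }x,y. \tag{2}$$

**(A2)** $f(x^0)-\widehat f\le\Delta<\infty$, where $x^0$ is the initial point and $\widehat f:=\inf f$.

**(A3)** The oracle is measurable and satisfies (1) with $\omega>0$. Its value may be random, provided that its law depends only on $x$ and different calls are independent.

Our algorithm knows $\omega,\ell,\kappa$, but neither $A$ nor $\Delta$. Condition (2) and the quantity $\|g\|_{A^{-1}}$ are preserved by affine changes of variables when $A$ is transformed accordingly. The setting of [10] is $A=L\operatorname{diag}(s)^{-2}$ with a known vector $s$.

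Existing arguments give the following bounds for $\|g\|_{A^{-1}}$.

- By (2), $\|g(x)\|_{A^{-1}}^2\le2(f(x)-\widehat f)$. Thus $x^0$ itself satisfies the **trivial bound** $\sqrt{2\Delta}$.
- If $A$ is **known**, we may take $A=I$. Gaussian smoothing of $\tilde f$ with standard deviation $\sigma$ has gradient error at most $\sigma\sqrt n+\omega/\sigma$ (cf. [9,13]). This gives $\mathcal O(n^{1/4}\sqrt\omega)$.
- If $A$ is **unknown and diagonal**, a coordinate search over dyadic step sizes gives $\mathcal O(\sqrt{n\omega})$. Indeed, if neither step $\pm\alpha e_i$ gains $\omega$, then $|g_i|\le3\omega/\alpha+A_{ii}\alpha/2$.
- If $f$ is **convex**, an optimality gap $\mathcal O(n\omega)$, as in [3], gives $\mathcal O(\sqrt{n\omega})$ for every $A$ satisfying (2).
- For **general** $f$ and $A$, a bound proved in the standard norm loses a factor $\sqrt\kappa$.

### 1.3 An overview of our results

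Theorem 1 removes the factor $\sqrt\kappa$. The algorithm is called **adaptively scaled black box optimization with noise** (**ASBBON**). It runs a random walk on a Gaussian smoothing of $\tilde f$. It adapts the covariance of the Gaussian until the variance removed by the smoothing is $\mathcal O(n\omega^2)$. At local equilibrium, this observable variance controls the unknown gradient.

Theorem 2 shows that $\sqrt n$ is optimal up to a logarithm. Hence not knowing the scaling raises the dimension factor from at most $n^{1/4}$ to essentially $n^{1/2}$. Theorems 3 and 4 show that ascent and randomization are necessary.

We borrow several ideas. The analysis of the walk uses the interpolation and Fisher information arguments of Vempala & Wibisono [16] and Balasubramanian et al. [2]. Identity (7) is a Bochner formula, cf. [1]. The matrix update is related to [5,7,15] and is analysed by a determinant argument, as in the ellipsoid method. The target variance $n\omega^2$ was suggested by the outlier threshold of Hardt & Moitra [8]. Hiding a random direction in the noise is a technique from [9,13,14].

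The complexity bound has high degree, and we make no claim of practical efficiency.

Section 2 studies the search distribution, Section 3 states **ASBBON**, and Section 4 analyses it. Section 5 contains the lower bounds.

## 2 Search distribution

Throughout, $C$ and $c$ denote positive absolute constants that may change between occurrences. The vectors $Z,Z_0,Z_1,\dots$ are independent standard Gaussians. Dividing $f$ by $\omega$ and multiplying $x$ by a known scalar, we arrange in Sections 2–4 that
$$\omega=1,\qquad(\kappa n)^{-1}I\preceq A\preceq n^{-1}I. \tag{3}$$
For a failure probability $0<\eta\le\frac12$, put
$$B:=\Big\lceil C_0\frac n\eta\log\frac{2n\kappa}\eta\Big\rceil,\qquad\Lambda:=\log(\kappa B),\qquad M:=B^5,\qquad\varepsilon:=B^{-12}. \tag{4}$$
The absolute constant $C_0$ is chosen last, and no constant $C$ or $c$ depends on it. Taking it large makes $B$ as large as needed. It also makes $n\Lambda/(\eta B)\le(2+\log(2C_0))/C_0$ as small as needed.

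Fix a reference value $b$, let $\operatorname{clip}(t):=\max\{-B,\min\{t,B\}\}$, and define
$$\phi:=\operatorname{clip}(f-b),\qquad\tilde\psi:=\operatorname{clip}(\tilde f-b),\qquad\psi(x):=\mathbf E\tilde\psi(x).$$
For a bounded function $u$, write $u_t(x):=\mathbf Eu(x+\sqrt tZ)$. Put $U:=\psi_1$ and $V:=\phi_1$. Then $|\psi-\phi|\le1$ and $|U-V|\le1$, and the gradients and Hessians of $U$ and $V$ have norm at most $B$. Since $g$ is bounded on sublevel sets, $\phi$ is Lipschitz, and $\nabla\phi=g\,1_{\{|f-b|<B\}}$ almost everywhere.

The results of this section do not use the eigenvalue bounds in (3). They therefore apply after any linear change of variables.

The first result bounds the curvature of $V$ from above where a decrease of $f$ is unlikely. Put $p(x):=\Pr(f(x+Z)\le b-2)$.

**Proposition 1** *For all $x,v\in\mathbb R^n$,*
$$v^T\nabla^2V(x)v\le\|v\|_A^2+CB\sqrt{p(x)}\,|v|^2.$$

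*Proof* Let $|v|=1$ and $\lambda:=\|v\|_A^2$, and let $\gamma$ be the standard normal density. Condition on the component $Z_\perp$ of $Z$ orthogonal to $v$, and put $F(t):=f(x+Z_\perp+tv)-b$. Then $F'$ is $\lambda$-Lipschitz. By Jensen's inequality it suffices to show
$$\int\operatorname{clip}(F)\gamma''\le\lambda+CB\sqrt q,\qquad q:=\int_{\{F\le-2\}}\gamma. \tag{5}$$
The left side is at most $B$, so assume $\lambda\le B$. The function $\min\{F,B\}-\lambda t^2/2$ is concave, which proves (5) if $F>-B$ everywhere.

Otherwise, let $t_1$ have the smallest modulus $a$ among the points with $F\le-B$. On one of the two unit intervals with endpoint $t_1$ we have $F\le-B+\lambda/2\le-2$. Hence $q\ge\gamma(a+1)$, which proves (5) if $a\le1$.

For $a>1$, take a smooth $\zeta$ with values in $[0,1]$, supported in $[-a,a]$, equal to one on $[1-a,a-1]$, and with $|\zeta'|,|\zeta''|\le C$. Concavity gives $\int\operatorname{clip}(F)(\zeta\gamma)''\le\lambda$. The remaining part of the integral is at most
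$$CB\int_{|t|\ge a-1}(1+t^2)\gamma(t)\,dt\le CB\sqrt{\gamma(a+1)}\le CB\sqrt q.\qquad\square$$

Now let $X$ have a density $\mu\in W^{1,1}(\mathbb R^n)$, and let $Y:=X+Z$. Define
$$\mathcal I(\mu):=\int|\nabla\log\mu+\nabla U|^2\mu,\qquad\bar p:=\mathbf Ep(X),\qquad H^2:=\mathbf E(\psi(Y)-U(X))^2\le B^2.$$
The relative Fisher information $\mathcal I(\mu)$ measures the distance from local equilibrium, and $H^2$ is the variance removed by the smoothing. The next result bounds the unknown gradient by $H$.

**Proposition 2** *Let $A':=A+I/M$. If $\mathcal I(\mu)\le\varepsilon$ and $\bar p\le\varepsilon$, then*
$$\mathbf E\|\nabla\phi(Y)\|_{A'^{-1}}\le C(\sqrt n+H).$$

*Proof* Put $s:=\nabla\log\mu+\nabla U$ and $\nu:=\mu e^{U-V}$. Then
$$e^{-1}\mu\le\nu\le e\mu,\qquad\nabla\nu=(s-\nabla V)\nu,\qquad\int|s|\nu\le e\sqrt\varepsilon.$$
For a bounded Lipschitz vector field $w$ with Jacobian $w'$, let $\delta(w):=w^T\nabla V-\operatorname{div}w$. For bounded Lipschitz $u$, integration by parts gives
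$$\int(w^T\nabla u)\,\nu=\int u\,\big(\delta(w)-w^Ts\big)\nu. \tag{6}$$
If $w$ is smooth with bounded derivatives, differentiation gives
$$w^T\nabla\delta(w)=w^T\nabla^2Vw+\operatorname{tr}(w'^2)+\delta(w'w).$$
Apply (6) to $w$ with $u=\delta(w)$, and to $w'w$ with $u=1$. This yields
$$\int\delta(w)^2\nu=\int\Big(w^T\nabla^2Vw+\operatorname{tr}(w'^2)+\big(w'w+\delta(w)w\big)^Ts\Big)\nu. \tag{7}$$
Mollification and dominated convergence extend (7) to all bounded Lipschitz $w$.

Fix $\xi\in\mathbb R^n$. Let $w(x)$ be the projection of $A'^{-1}g(x+\xi)$ onto the ball $\{\|v\|_{A'}\le\sqrt n\}$, taken in the norm $\|\cdot\|_{A'}$. Since (2) also holds for $A'$, the field $w$ is 1-Lipschitz in this norm. Therefore
$$|\operatorname{div}w|\le n,\quad\operatorname{tr}(w'^2)\le n,\quad|w|,|w'w|\le\sqrt{Mn},\quad|\delta(w)|\le2B\sqrt{Mn}.$$
Since $BM\sqrt\varepsilon=1$, identity (7) and Proposition 1 give
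$$\int\delta(w)^2\nu\le Cn+CBMn\big(\sqrt{\bar p}+\sqrt\varepsilon\big)\le Cn.$$
By (6) with $u=1$, we also have $\int(w^T\nabla V)\nu=\int(\operatorname{div}w+w^Ts)\nu\le Cn$.

Now apply (6) to $r(x):=\phi(x+\xi)-V(x)$, which satisfies $|r|\le2B$. The Cauchy–Schwarz inequality gives
$$\int w(x)^T\nabla\phi(x+\xi)\,\nu(x)\,dx\le Cn+C\sqrt n\Big(\int r^2\mu\Big)^{1/2}.$$
On the left, $w^T\nabla\phi=\min\{a^2,\sqrt n\,a\}\ge0$, where $a:=\|\nabla\phi(x+\xi)\|_{A'^{-1}}$. So we may replace $\nu$ by $\mu$ at the cost of a factor $e$. Averaging over $\xi=Z$ gives
$$\mathbf E\min\{a^2,\sqrt n\,a\}\le Cn+C\sqrt n\,(H+2).$$
The claim follows from $a\le\sqrt n+\min\{a^2,\sqrt n\,a\}/\sqrt n$. □

To adapt the scaling, we distribute $H^2$ among the directions. With $t_0:=e^{-14\Lambda}$, define
$$Q:=\int_{t_0}^1\mathbf E\Big[(\nabla\psi_t\nabla\psi_t^T)\big(X+\sqrt{1-t}\,Z\big)\Big]dt. \tag{8}$$
The following result shows that $Q$ accounts for the variance, while noise contributes only a constant in each direction.

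**Proposition 3** *For every unit vector $v$,*
$$\operatorname{tr}Q\le H^2\le\operatorname{tr}Q+2+6B\sqrt{t_0}\,\mathbf E|\nabla\phi(Y)|, \tag{9}$$
$$v^TQv\le2+6B\,\mathbf E|v^T\nabla\phi(Y)|. \tag{10}$$

*Proof* For bounded $u$ and a Brownian motion $W$, the process $u_{1-t}(x+W_t)$ is a martingale. By Itô's isometry,
$$\int_{t_0}^1\mathbf E\big|\nabla u_t(x+\sqrt{1-t}\,Z)\big|^2dt=\operatorname{Var}u_{t_0}(x+\sqrt{1-t_0}\,Z)\le\operatorname{Var}u(x+Z). \tag{11}$$
We also use the Gaussian inequality $\mathbf E|u(Z)-\mathbf Eu(Z)|\le\sqrt{\pi/2}\,\mathbf E|\nabla u(Z)|$, valid for Lipschitz $u$ in every dimension [12]. If $|u|\le B$ and $|\hat u-u|\le1$, it implies
$$\operatorname{Var}\hat u(Z)\le2+2\operatorname{Var}u(Z)\le2+6B\,\mathbf E|\nabla u(Z)|. \tag{12}$$

By (11) and the law of total variance, $H^2-\operatorname{tr}Q$ is the mean conditional variance of $\psi(Y'+\sqrt{t_0}Z_1)$ given $Y':=X+\sqrt{1-t_0}\,Z_0$. Thus (12) gives (9).

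For (10), fix $X=x$ and define $\bar\psi$ by $\bar\psi(x+Z)=\mathbf E[\psi(x+Z)\mid Z_\perp]$, with $Z_\perp$ the component orthogonal to $v$. This function is constant along $v$. Hence (11) for $u=\psi-\bar\psi$, averaged over $x$, gives
$$v^TQv\le\mathbf E\operatorname{Var}\big(\psi(Y)\mid X,Z_\perp\big).$$
Now apply (12) in one dimension. □

## 3 ASBBON, an adaptively scaled algorithm

The remaining parameters are
$$\beta:=B^{-2},\qquad K:=2\lceil4\Lambda/\beta\rceil,\qquad\tau:=B^{16},\qquad h:=B^{-23}.$$
They satisfy $8\Lambda\le\beta K\le9\Lambda$ and $K\le B^3$.

The algorithm stores a base point $z$ and its observed value $b$, which is the reference value in $\tilde\psi$. It also builds positive definite matrices satisfying
$$P_0=I,\qquad P_{j+1}\succeq P_j/(1+\beta). \tag{13}$$
Each call to the following procedure starts afresh from $z$.

**Algorithm 1** **WALK**$(k)$, a Langevin walk with scalings $P_0,\dots,P_k$

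1. Set $X:=z+Z$.
2. For $j=0,\dots,k$:
   - If $j\ge1$, add to $X$ a centred Gaussian vector with covariance $(1+\beta)P_{j-1}^{-1}-P_j^{-1}$.
   - Draw $T$ uniformly from $[0,\tau]$. Divide $[0,T]$ into steps of length $h$ and a shorter last step.
   - For each step, of length $h'$, draw fresh Gaussians and set
$$G:=h\sum_{l=1}^{1/h}\tilde\psi(X+P_j^{-1/2}Z_l)Z_l,\qquad X:=X+P_j^{-1/2}\big(-h'G+\sqrt{2h'}\,Z_0\big).$$
3. Return $X$.

**Algorithm 2** **ASBBON**

1. Set $z:=x^0$, $b:=\tilde f(x^0)$, and $i:=1$.
2. (*Iteration $i$.*) Set $P_0:=I$ and $J:=\lceil B^{13}\log(i+1)\rceil$. Perform the following *round* for $k=0,\dots,K-1$.
   - Make $J$ independent trials. In each, call $X:=$ **WALK**$(k)$ and evaluate $\tilde f$ at the *test point* $X+P_k^{-1/2}Z$. Then draw $\log t$ uniformly from $[\log t_0,0]$ and form the matrix
$$\log(1/t_0)\,\tilde\psi(Y_1)\tilde\psi(Y_2)\,Z_1Z_2^T,\qquad Y_l:=X+P_k^{-1/2}\big(\sqrt{1-t}\,Z_0+\sqrt t\,Z_l\big). \tag{14}$$
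   - Let $\tilde Q_k$ be the Frobenius projection of the average of these matrices onto the symmetric positive semidefinite matrices of trace at most $B^2$.
   - If a test point has observed value at most $b-1$, the iteration is **successful**. Replace $(z,b)$ by that point and value, increase $i$ by one, and restart step 2.
   - Otherwise set
$$P_{k+1}:=\frac1{1+\beta}P_k^{1/2}\Big(I+\frac\beta{10}\tilde Q_k\Big)P_k^{1/2}. \tag{15}$$
3. If all $K$ rounds are completed, the iteration is **unsuccessful**. Choose $k_*\in\{K/2,\dots,K-1\}$ minimizing $\operatorname{tr}\tilde Q_k$, and return
$$x_{\rm out}:=\mathbf{WALK}(k_*)+P_{k_*}^{-1/2}Z.$$

## 4 Bounds for ASBBON

Given $z,b,P_0,\dots,P_k$, let $\mu_k$ be the law of the output of **WALK**$(k)$. We apply Section 2 in the **coordinates of round $k$**, namely $P_k^{1/2}x$. In these coordinates $A$ becomes
$$A_k:=P_k^{-1/2}AP_k^{-1/2}.$$
The corresponding objects are denoted by $U_k,\mathcal I_k,\bar p_k,H_k,Q_k$.

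We first show that **WALK** reaches local equilibrium and does not climb too far.

**Proposition 4** *For all matrices satisfying (13) and all $k<K$,*
$$\mathcal I_k(\mu_k)\le\varepsilon,\qquad\int U_k\,d\mu_k\le Cn\Lambda+\beta\sum_{j<k}H_j^2.$$

*Proof* Let $\rho_k^t$ be the law after running the Langevin steps with index $k$ for time $t$. Then $\mu_k=\tau^{-1}\int_0^\tau\rho_k^t\,dt$. In the original coordinates, define
$$\operatorname{Ent}(\rho):=-\int\rho\log\rho,\qquad F_k(\rho):=\int U_k\rho-\operatorname{Ent}(\rho).$$

*Entropy.* We have $\mathbf E|G|^2\le nB^2$ and, by (13), $P_j^{-1}\preceq e^{9\Lambda}I$. The triangle inequality in $L^2$ shows that $\mathbf E|X-z|^2\le e^{C\Lambda}$ under all the laws considered. Gaussians maximize entropy for a given second moment, so all these laws satisfy
$$\operatorname{Ent}(\rho)\le Cn\Lambda,\qquad F_k(\rho)\ge-2B. \tag{16}$$

*Initial value.* By (1) and (2),
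$$|\tilde f(y)-b-g(z)^T(y-z)|\le2+\tfrac12\|y-z\|_A^2.$$
Take $y=z+\sqrt2Z$. Since clip is odd and 1-Lipschitz, $F_0(\rho_0^0)\le2+\operatorname{tr}A\le3$.

*Langevin steps.* Work in the coordinates of round $k$, which changes $F_k$ only by a constant. Within a step, the current point $X_t$ is Gaussian conditionally on $G$ and on the starting point $X$ of the step. Hence, as in [2,16], $\rho=\rho_k^t$ satisfies
$$\partial_t\rho=\operatorname{div}(\nabla\rho+\rho\bar G),\qquad\bar G(x):=\mathbf E[G\mid X_t=x].$$
With $s:=\nabla\log\rho+\nabla U_k$, it follows that
$$\frac d{dt}F_k(\rho)=-\int s^T(s+\bar G-\nabla U_k)\rho\le-\tfrac12\mathcal I_k(\rho)+\tfrac12\mathbf E|G-\nabla U_k(X_t)|^2.$$
There is no upward jump of $F_k$ at the start of a step. Indeed, after time $h'$ the chain rule for entropy gives
$$\operatorname{Ent}(X_t)-\operatorname{Ent}(X)\ge\operatorname{Ent}(\sqrt{2h'}Z)-\operatorname{Ent}(X_t-X)\ge-h'nB^2/4.$$

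The vector $G$ is an unbiased estimate of $\nabla U_k(X)$ with variance at most $hnB^2$. Also $\mathbf E|X_t-X|^2\le3nh$, and $\nabla U_k$ is $B$-Lipschitz. Thus $\mathbf E|G-\nabla U_k(X_t)|^2\le8hnB^2\le B^{-19}$. Integrating gives
$$F_k(\rho_k^t)+\frac12\int_0^t\mathcal I_k(\rho_k^{t'})\,dt'\le F_k(\rho_k^0)+\frac1K\qquad(0\le t\le\tau). \tag{17}$$
Since $F_k$ is convex, $F_k(\mu_k)\le F_k(\rho_k^0)+1/K$.

*Change of scaling.* Adding an independent Gaussian does not decrease entropy. Its covariance was chosen so that, in the coordinates of round $k$,
$$\int U_{k+1}\,d\rho_{k+1}^0=\mathbf E\psi(X+\sqrt{1+\beta}\,Z),\qquad X\sim\mu_k.$$
The $\chi^2$ divergence of $N(0,(1+\beta)I)$ from $N(0,I)$ is $(1-\beta^2)^{-n/2}-1\le n\beta^2$. The Cauchy–Schwarz inequality therefore gives
$$F_{k+1}(\rho_{k+1}^0)\le F_k(\mu_k)+\beta\sqrt n\,H_k.$$

*Conclusion.* By induction, both $F_k(\rho_k^0)+1/K$ and $F_k(\mu_k)$ are at most
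$$4+\beta\sqrt n\sum_{j<k}H_j\le B^3.$$
By (16), (17), and convexity of the Fisher information, $\mathcal I_k(\mu_k)\le2(B^3+2B)/\tau\le\varepsilon$. The second claim follows from the same bound on $F_k(\mu_k)$, together with (16), $\sqrt nH_j\le n+H_j^2$, and $\beta K\le9\Lambda$. □

Call a round **faulty** if $\|\tilde Q_k-Q_k\|_F>1$, or if $\bar p_k>\varepsilon$ although no test value is at most $b-1$. The next result shows that an unsuccessful iteration learns a suitable scaling.

**Proposition 5** *With probability at least $1-\eta/4$, no round is faulty. In that case the unsuccessful iteration satisfies $\bar p_k\le\varepsilon$ for all $k<K$, and*
$$P_{k_*}\preceq MA,\qquad H_{k_*}^2\le84n,\qquad\sum_{k<K}H_k^2\le44nK.$$

*Proof* Condition on the history before a round. Since $\sqrt t\,\nabla\psi_t(y)=\mathbf E[\psi(y+\sqrt tZ)Z]$, the matrix (14) has mean $Q_k$. Its entries have subexponential norm at most $CB^3$. By (9), $Q_k$ lies in the convex set onto which we project. Bernstein's inequality, with tolerance $1/n$ in each entry, gives
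$$\Pr(\|\tilde Q_k-Q_k\|_F>1)\le2n^2e^{-cJ/B^8}\le(i+1)^{-B}.$$
A point with $f\le b-2$ has $\tilde f\le b-1$. So the other kind of fault has probability at most $(1-\varepsilon)^J\le(i+1)^{-B}$. In total, faults have probability at most
$$2K\sum_{i\ge1}(i+1)^{-B}\le1/B\le\eta/4.$$

Suppose that none occurs. In the unsuccessful iteration we then have $\bar p_k\le\varepsilon$ for all $k$. By Propositions 2 and 4, with $A_k':=A_k+I/M$,
$$\mathbf E\|\nabla\phi(Y)\|_{A_k'^{-1}}\le C(\sqrt n+H_k)\le CB. \tag{18}$$

*The matrices $P_k$.* For $|v|=1$, (10) and (18) give
$$v^TQ_kv\le2+CB^2\|v\|_{A_k'}\le3+M\|v\|_{A_k'}^2=4+M\|v\|_{A_k}^2.$$
Hence $\tilde Q_k\preceq5I+MA_k$, and (15) yields
$$P_{k+1}\preceq\frac{(1+\beta/2)P_k+\beta MA/10}{1+\beta}.$$
Since $(1+\beta/2)/(1+\beta)\le e^{-\beta/4}$, induction gives $P_k\preceq e^{-\beta k/4}I+MA/5$. For $k\ge K/2$ we have $e^{-\beta k/4}\le1/(\kappa n)$. By (3),
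$$P_k\preceq MA\preceq MI\qquad(K/2\le k\le K).$$

*The traces.* Since $\beta\operatorname{tr}\tilde Q_k\le1$, we have $\log\det(I+\beta\tilde Q_k/10)\ge\beta\operatorname{tr}\tilde Q_k/20$. Taking determinants in (15) gives
$$\frac\beta{20}\sum_{k<K}\operatorname{tr}\tilde Q_k-n\beta K\le\log\det P_K\le n\log M\le n\beta K.$$
Thus $\sum_{k<K}\operatorname{tr}\tilde Q_k\le40nK$ and $\operatorname{tr}\tilde Q_{k_*}\le80n$.

*The variances.* We have $A_k'\preceq2e^{9\Lambda}I$. By (18), the last term in (9) is at most $CB^2e^{-5\Lambda/2}\le1$. Therefore
$$H_k^2\le\operatorname{tr}Q_k+3\le\operatorname{tr}\tilde Q_k+4n,$$
which gives the remaining claims. □

We can now prove the limit accuracy and the complexity bound. They are stated in the original units.

**Theorem 1** *Assume (A1)–(A3), let $0<\eta\le\frac12$, and let $B$ be given by (4). Then **ASBBON** stops after at most*
$$B^{82}\Big(\frac\Delta\omega+3\Big)\log\Big(\frac\Delta\omega+4\Big)$$
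*function evaluations. For each matrix $A$ satisfying (A1), with probability at least $1-\eta$,*
$$\|g(x_{\rm out})\|_{A^{-1}}\le\frac C\eta\sqrt{n\omega}\qquad\text{and}\qquad f(x_{\rm out})\le f(x^0)+(B+1)\omega.$$

*Proof* Use the normalization (3). The value $b$ always lies between $\widehat f-1$ and $f(x^0)+1$, and each successful iteration lowers it by at least one. So there are at most $\Delta+3$ iterations. One call to **WALK** costs at most $K\tau h^{-2}\le B^{65}$ evaluations. Iteration $i$, including a possible final call, costs at most $(KJ+1)(B^{65}+3)<B^{82}\log(i+1)-1$. This proves the complexity bound.

Condition on a history without faulty rounds, up to the choice of $k_*$. Then $x_{\rm out}$ has the law of $Y$ in round $k_*$. Proposition 5 gives $A_{k_*}'\preceq2A_{k_*}$ and $H_{k_*}^2\le84n$. The first inequality in (18), written in the original coordinates, yields
$$\mathbf E\|\nabla\phi(x_{\rm out})\|_{A^{-1}}\le C\sqrt n.$$
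By Markov's inequality, this norm exceeds $4C\sqrt n/\eta$ with probability at most $\eta/4$.

It remains to show that clipping is inactive. We have $\Pr(f(x_{\rm out})\le b-B)\le\varepsilon\le\eta/4$. By Propositions 4 and 5,
$$B\Pr\big(f(x_{\rm out})\ge b+B\big)\le\mathbf E\phi(x_{\rm out})+2+B\varepsilon\le Cn\Lambda\le\eta B/4.$$
Outside these events, $\nabla\phi(x_{\rm out})=g(x_{\rm out})$ and $f(x_{\rm out})<b+B\le f(x^0)+B+1$. Together with the faulty rounds, the exceptional events have probability at most $\eta$. □

## 5 Bounds for arbitrary algorithms

In this section an algorithm makes at most $N\ge2$ evaluations and returns one point. It may know $\omega,\ell,\kappa,\Delta$, and its other computations are unrestricted. We assume throughout that
$$\log(nN)\le c_0n \tag{19}$$
for a sufficiently small absolute constant $c_0$. In the proofs we take $\omega=1$ and $x^0=0$. The value of $\ell$ can be adjusted by rescaling $x$.

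Each proof uses a **reference function** $f_0$. For an objective $f$, the oracle returns $f_0(x)$ if $|f_0(x)-f(x)|\le1$, and $f(x)$ otherwise. This oracle satisfies (A3). The **reference points** are the points evaluated or returned when the algorithm is run on $f_0$. If $|f-f_0|\le1$ at all of them, then the actual run coincides with this reference run.

For a unit vector $u$, write $\Pi:=I-uu^T$ and $y_\perp:=\Pi y$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,1]$ and zero on $[2,\infty)$. The **needle** of height $a$, length $D$, and radius $R$ is
$$\varphi(y):=\frac a{2D}\,u^Ty\;\chi\Big(\frac{|u^Ty|}D\Big)\chi\Big(\frac{|y_\perp|}R\Big).$$
It satisfies $|\varphi|\le a$. By scaling, there is an absolute constant $C_1\ge1$ such that
$$\pm\nabla^2\varphi\preceq A_\varphi:=C_1a\big(D^{-2}uu^T+R^{-2}\Pi\big).$$
In the **core** of the needle, where $|u^Ty|\le D$ and $|y_\perp|\le R$,
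$$u^T\nabla\varphi(y)/\|u\|_{A_\varphi}=\tfrac12\sqrt{a/C_1}. \tag{20}$$
We use repeatedly that $\pm\nabla^2f\preceq A$ implies (2), and that $\|g\|_{A^{-1}}\ge|u^Tg|/\|u\|_A$.

### 5.1 The dependence on the dimension

The next result shows that the limit accuracy in Theorem 1 is optimal up to a logarithm. In the construction, a small gradient requires near-stationarity in most blocks of variables. In one unknown block, however, all apparent stationary points are produced by noise, and each conceals a needle.

**Theorem 2** *Assume (19), $\kappa\ge Cn^2$, and $\Delta\ge5n\omega$. For every randomized algorithm there is an instance satisfying (A1)–(A3) on which, with probability at least $4/5$, the returned point satisfies*
$$\|g(x_{\rm out})\|_{A^{-1}}\ge\frac{c\sqrt{n\omega}}{\log(nN)}.$$

*Proof* Put $m:=\lceil\log_2(1600n(N+2))\rceil$. Choose $k:=\lfloor n/m\rfloor$ disjoint blocks of $m$ coordinates; by (19), $k\ge20$. Draw a block $S$ and a unit vector $u\in\mathbb R^m$ uniformly and independently. Let $\varphi$ be the needle in $\mathbb R^m$ with $a=2n$, $D=n$, and $R=1/64$. Define
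$$f_0(x):=\frac1{2m}\sum_{i=1}^n\cos\pi x_i,\qquad f(x):=\frac1{2m}\sum_{i\notin S}\cos\pi x_i+\sum_{v\in\mathbb Z^m}\varphi(x_S-v).$$

For $y\in\mathbb R^m$, let $E_y$ be the event that some $d\in y-\mathbb Z^m$ satisfies $\frac12\le|d|\le5n$ and $|d_\perp|\le4R$. For fixed $d$, the ratio $|d_\perp|^2/|d|^2$ has the distribution $\mathrm{Beta}(\frac{m-1}2,\frac12)$. Rescaling its density gives $\Pr(|d_\perp|\le t|d|)\le t^{m-1}$ for $0\le t\le1$. For $r\ge\frac12$, at most $(8r)^m$ of the vectors $d$ satisfy $r\le|d|<2r$. Summing over $r=\frac12,1,2,4,\dots$ with $r\le5n$, we obtain
$$\Pr(E_y)\le\sum_r(8r)^m(16r)^{1-m}\le160n\,2^{-m}\le\frac1{10(N+2)}.$$
The reference run is independent of $(S,u)$. So, with probability at least $9/10$, neither $E_0$ nor any $E_{x_S}$ for a reference point $x$ occurs. We work on this event.

Since $E_0$ does not occur, the translated needles have disjoint supports. Hence $f(0)-\widehat f\le5n$. Moreover, (2) holds for the block diagonal matrix $A$ that equals $A_\varphi$ on $S$ and $(5/m)I$ elsewhere. Its eigenvalues lie in $[1/n,Cn]$.

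Let $x$ be a reference point. If $\varphi(x_S-v)\ne0$, then $|x_S-v|<\frac12$, because $E_{x_S}$ does not occur. Consequently $|\varphi(x_S-v)|\le\frac12$. The omitted cosines also contribute at most $\frac12$. Thus $|f(x)-f_0(x)|\le1$, and the two runs agree.

Call a block *far* if the corresponding part of the reference output has distance greater than $R$ from $\mathbb Z^m$. There are two cases.

*Case 1.* At least $k/10$ blocks are far. Then at least $k/20$ far blocks differ from $S$. For $i\notin S$ we have $g_i^2/A_{ii}\ge\operatorname{dist}(x_i,\mathbb Z)^2/m$. Therefore
$$\|g(x_{\rm out})\|_{A^{-1}}^2\ge\frac{kR^2}{20m}\ge\frac{cn}{m^2}.$$

*Case 2.* Fewer than $k/10$ blocks are far. By independence, the unconditional probability that this case occurs and $S$ is far is at most $1/10$. If $S$ is not far, the output lies in the core of a needle, and (20) gives $\|g(x_{\rm out})\|_{A^{-1}}\ge c\sqrt n$.

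Hence, with probability at least $4/5$, the event $E_0$ does not occur and the claimed bound holds. Averaging gives a fixed pair $(S,u)$ with the required property. □

### 5.2 Ascent is necessary

Theorem 1 allows the returned point to be worse than $x^0$. The next result shows that this is unavoidable, even if a small gradient is required only at some evaluated point.

**Theorem 3** *Assume (19), $\Delta\ge\omega$, and $\kappa\ge(16n\Delta/\omega)^2$. For every randomized algorithm there is an instance satisfying (A1)–(A3) on which, with probability at least $9/10$, every evaluated or returned point $x$ satisfies*
$$\|g(x)\|_{A^{-1}}\ge c\sqrt\Delta\qquad\text{or}\qquad f(x)\ge f(x^0)+c\,\frac{n\omega\log\kappa}{\log N}.$$

*Proof* Put $\theta:=2\log(20(N+1))/n$ and $\alpha:=1/(4\theta)$. By (19), $\theta\le\frac12$ and $\frac12\le\alpha\le n$. Draw a unit vector $u\in\mathbb R^n$ uniformly. Take the needle with $a=\Delta$, $R=\kappa^{1/4}$, and $D=2\Delta R$, and set
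$$f_0(x):=\alpha\log(1+|x|^2),\qquad f(x):=\alpha\log(1+|x_\perp|^2)+\varphi(x).$$
Then $f(0)=0$ and $f\ge-\Delta$. Condition (2) holds with $A:=A_\varphi+2\alpha\Pi$, whose condition number is at most $4\Delta^2+8n\Delta\sqrt\kappa\le\kappa$.

The spherical cap bound states that $\Pr(|u^Tx|>t|x|)\le2e^{-nt^2/2}$. So, with probability at least $9/10$, all reference points satisfy $(u^Tx)^2\le\theta|x|^2$. At such points $|u^Tx|\le|x_\perp|$, and hence
$$|\varphi(x)|\le\frac{\Delta R}D=\frac12,\qquad0\le\alpha\log\frac{1+|x|^2}{1+|x_\perp|^2}\le2\alpha\theta=\frac12.$$
Thus the two runs agree.

If $|x_\perp|\le R$, then $x$ lies in the core, and (20) gives the first alternative. Otherwise
$$f(x)\ge\frac\alpha2\log\kappa-\frac12\ge\frac\alpha4\log\kappa,$$
which is the second. Averaging fixes $u$. □

In this range of $\kappa$, and for fixed $\eta$, the ascent in Theorem 1 is $\mathcal O(n\omega\log\kappa)$. It is therefore optimal up to the factor $\log N$.

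A method that evaluates $x^0$ and returns its best observed point has $f(x_{\rm out})\le f(x^0)+2\omega$. By (19) and Theorem 3, such a method cannot beat the order of the trivial bound.

### 5.3 Randomization is necessary

When $A$ is known or diagonal, a deterministic coordinate search attains $\mathcal O(\sqrt{n\omega})$. The last result excludes this for general $A$ once $\Delta$ is large compared with $n\omega$.

**Theorem 4** *Assume (19), $\Delta\ge2\omega$, and $\kappa\ge1+\sqrt n\,\Delta/(4\omega)$. For every deterministic algorithm there is an instance satisfying (A1)–(A3) on which every evaluated or returned point satisfies $\|g(x)\|_{A^{-1}}\ge\sqrt\Delta/4$.*

*Proof* Take $f_0:=0$. By (19), $(N+1)^2e^{-n/4}<1$. The cap bound then gives a unit vector $u$ with $|u^Td|\le|d_\perp|$ for all differences $d$ of reference points. By Lipschitz extension, there is a 1-Lipschitz function $q_0$ on $u^\perp$ with $q_0(x_\perp)=u^Tx$ at every reference point.

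Let $q$ be the convolution of $q_0$ with $N(0,I/n)$ on $u^\perp$. Then $|q-q_0|\le1$, $|\nabla q|\le1$, and $\|\nabla^2q\|\le\sqrt n$. Define
$$f(x):=\frac\Delta2\sin\frac{2\big(u^Tx-q(x_\perp)\big)}\Delta,\qquad A:=\frac4\Delta I+\sqrt n\,\Pi.$$
Differentiation gives $\pm\nabla^2f\preceq A$. The condition number of $A$ is $1+\sqrt n\Delta/4$, and $|f|\le\Delta/2$. So (A1) and (A2) hold.

At each reference point, $|u^Tx-q(x_\perp)|\le1$. Hence $|f(x)|\le1$, and the two runs agree. At these points $u^Tg(x)\ge\cos1>\frac12$, while $\|u\|_A=2/\sqrt\Delta$. This proves the claim. □
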